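\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{lgrthm}[thrm]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title[Smallest probability resolved by the interacting-particle method]{The smallest probability resolved by the interacting-particle method with Hastings-Metropolis moves on absorbed trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bachoc, Bachouch and Len\^otre estimate the probability $p$ that a neutron crosses a shield with $N$ interacting trajectories, each replacement being made by $T$ Hastings-Metropolis steps. We ask how thick a shield their method can measure, and we answer for their one-dimensional model. Their estimator has a floor: its limit as $N\to\infty$ exceeds $(2T)^{-C}$ for every thickness. Once tied trajectories are counted with their multiplicity, the floor disappears, but a threshold remains at $p=1/(NT^{\gamma+o(1)})$, for $T$ up to a small power of $N$. The exponent $\gamma$ is explicit, and is about $5.33$ for the parameters of their experiment. For fixed $T$ and $p$ polynomially small in $N$, the corrected estimator is consistent if and only if $Np\to\infty$, like simple Monte Carlo. Its limit law is obtained when $Np$ converges.
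\end{abstract}

\maketitle

\section{Introduction}

A radiation shield is designed so that almost no neutron crosses it. The crossing probability $p$ decreases exponentially with the thickness, and a simple Monte Carlo method needs many more than $1/p$ trajectories to estimate it.

The interacting-particle method of Guyader, Hengartner and Matzner-L{\o}ber \cite{GHM}, a close relative of nested sampling \cite{Ski}, repeatedly replaces the worst of $N$ samples by a better one. With exact conditional sampling, $N\gg\log(1/p)$ is enough. Bachoc, Bachouch and Len\^otre \cite{BBL} brought this method to shielding studies. Their samples are absorbed Markov chains, and a replacement consists of $T$ Hastings-Metropolis (HM) steps which perturb the flights and the absorption events of a trajectory. For $p$ of order $10^{-8}$ they found a clear gain over simple Monte Carlo, and they expected it to grow for smaller $p$. They also observed that the acceptance rate falls during a run. This suggests the question studied here: \emph{given $N$ and $T$, how thick a shield can this method measure?}

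The convergence theory for splitting with Markov chain moves does not answer it. The central limit theorem of C\'erou and Guyader \cite{CG} and the consistency results of Salomone et al. \cite{Sal} keep $p$ fixed, and concern schemes in which all the particles are moved at each level. Limits $p\to0$ have been studied for splitting methods which restart a path where it crosses a level \cite{GHSZ,CMR}. Such methods are used in particle transport \cite{Lou} and involve no rejection. Sharp sample-size thresholds are known for importance sampling \cite{CD}. In nested sampling, it has been observed empirically that the accuracy depends on $N$ and $T$ through their product (see the account in \cite{Buc}). Finally, it is known that ties between particles must be treated with care \cite{BGGLR,Wal}, and we take from \cite{BGGLR} the corrected estimator used below. We know of no earlier limit theorem for the method of \cite{BBL} in which $p$ tends to zero.

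Our contribution has three parts. First, we compute the exact exponential rate at which the acceptance probability of a penetrating trajectory decays with the level. Second, we find the asymptotic law of the corrected estimator when $N$, $T$ and the thickness vary together. It shows that the relevant quantity is not $NT$ but $NT^\gamma$, where $\gamma$ is the attenuation rate of the shield divided by the decay rate of the acceptance probability. Third, we show that the uncorrected estimator saturates at a value which does not tend to zero with $p$.

Section \ref{s:method} recalls the model and the method. Section \ref{s:HM} studies the HM kernel on penetrating trajectories. The results on the estimators are stated and discussed in Section \ref{s:results}, and proved in Section \ref{s:proofs}.

\section{The Interacting-Particle Method in a Slab}\label{s:method}

\subsection{Trajectories and their perturbation}

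We use the model of \cite[Section 4.3]{BBL}, reflected and rescaled. Fix $b>0$, $v>0$ and $P,Q\in(0,1)$. The shield is $\cD=(-b,\ell)$, with $\ell\ge1$. The letter $C$ denotes positive constants which do not depend on $\ell$, $N$ or $T$.

A neutron starts from $x_0=0$ and has independent $\mathcal N(0,1)$ increments $\xi_i=x_i-x_{i-1}$. At a collision point $x_i$, $i\geq1$, it is absorbed with probability $P$ if $x_i\in\cD$, and with probability one otherwise. The trajectory $x=(x_1,\dots,x_n)$ has length $|x|=n$. Its law $\mu$ has the density
\[
f(x)=(1-P)^{n-1}P^{\1\{x_n\in\cD\}}\prod_{i=1}^n\frac{e^{-\xi_i^2/2}}{\sqrt{2\pi}},\qquad x_1,\dots,x_{n-1}\in\cD .
\]
The objective function is $\Phi(x)=\max_{1\le i\le n}x_i$. For $s\le\ell$, let
\[
p(s)=\mu(\Phi>s),\qquad \Lambda(s)=-\log p(s),\qquad \mu_s=\mu(\,\cdot\mid\Phi>s).
\]
The number $p(s)$ is the same for all $\ell\ge s$, so $\Lambda$ is defined on the whole line. It is continuous, and $\Lambda(-\infty)=0$. The rare event is $F=\{\Phi>\ell\}$, and $p=p(\ell)$.

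The instrumental kernel $\kappa(x,\cdot)$ of \cite{BBL} builds a trajectory $y$ from a trajectory $x$ of length $n$ as follows.
\begin{itemize}
\item For $i\le n$, the increment $\eta_i$ of $y$ is $\xi_i$ plus an independent $\mathcal N(0,v)$ variable.
\item Outside $\cD$, $y$ is absorbed. Inside $\cD$, it is absorbed at collision $i<n$ with probability $Q$. At collision $n$ this probability is $1-Q$ if $x_n\in\cD$, and $P$ otherwise.
\item If $y$ survives collision $n$, it continues as an unperturbed neutron.
\end{itemize}
When $|y|=m<n$, the part of $x$ after collision $m$ cancels in the HM ratio:
\begin{equation}\label{e:ratio}
\frac{f(y)\kappa(y,x)}{f(x)\kappa(x,y)}=\Big(\frac{P}{1-P}\Big)^{\1\{y_m\in\cD\}}e^{-E_m},\qquad E_m=\frac12\sum_{i\le m}(\eta_i^2-\xi_i^2).
\end{equation}

Let $M(x,dy)=\min\{\kappa(x,y),f(y)\kappa(y,x)/f(x)\}\,dy$. This kernel is symmetric with respect to $\mu$. At level $s$, the acceptance probability and the HM kernel are
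\[
a_s(x)=M(x,\{\Phi>s\}),\qquad H_s(x,dy)=M(x,dy)\1_{\Phi(y)>s}+(1-a_s(x))\delta_x(dy).
\]
We separate the runs of $T$ steps in which every proposal is rejected from the others:
\[
K_s(x,\cdot)=H_s^T(x,\cdot)=(1-m_s(x))\delta_x+J_s(x,\cdot),\qquad m_s=1-(1-a_s)^T .
\]
On $\{\Phi>s\}$, the kernels $H_s$, $K_s$ and $J_s$ are symmetric with respect to $\mu$.

\subsection{The algorithm and the two estimators}

\begin{lgrthm}[{\cite[Section 2.2]{BBL}}]
Sample $N$ independent trajectories, called particles, from $\mu$. For $j=0,1,\dots$ perform the following step.
\begin{itemize}
\item Let $L_j$ be the smallest value of $\Phi$ among the particles. If $L_j>\ell$, stop.
\item Remove the $k_j$ particles with $\Phi=L_j$. If $k_j=N$, stop.
\item Create $k_j$ children independently. For each, choose a parent $x$ uniformly among the $N-k_j$ survivors, and sample the child from $K_{L_j}(x,\cdot)$.
\end{itemize}
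\end{lgrthm}

Put $h_j=k_j/N$. The estimator of \cite{BBL} and its corrected version are
\[
\check p=\prod_{j:\,L_j\le\ell}\Big(1-\frac1N\Big),\qquad \hat p=\prod_{j:\,L_j\le\ell}(1-h_j).
\]
They differ because a child whose $T$ proposals are all rejected is a copy of its parent.

\section{The Hastings-Metropolis Algorithm on Penetrating Trajectories}\label{s:HM}

\subsection{The limit trajectory}

Set
\[
\theta=\sqrt{-2\log(1-P)},\qquad q=-\log(1-Q).
\]
Let $(S_i)$ be a random walk with $\mathcal N(\theta,1)$ increments, and let $\sigma$ be its first passage time above $s\in(0,\ell]$. Since $(1-P)e^{\theta^2/2}=1$, the usual exponential change of measure gives, for an event $U$ determined by the path up to this passage,
\begin{equation}\label{e:tilt}
\mu(U,\ \Phi>s)=(1-P)^{-1}\,\E\big[e^{-\theta S_\sigma};\ U,\ \min_{i\le\sigma}S_i>-b\big].
\end{equation}
By the renewal theorem for ladder heights \cite[Chapters XI and XII]{Fel}, the overshoot $S_\sigma-s$ converges in law as $s\to\infty$. Thus $\E e^{-\theta(S_\sigma-s)}$ has a limit $g>0$. Let $g_0=\PP(\inf_i S_i>-b)>0$. Applying the Markov property at a large fixed time, we obtain $p(s)\sim gg_0e^{-\theta s}/(1-P)$. In particular,
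\begin{equation}\label{e:Lambda}
\Lambda(s)=\theta s+O(1)\qquad(s\ge0),
\end{equation}
and up to the first passage above $s$, the law $\mu_s$ is at most $C$ times that of $(S_i)$.

\begin{dfntn}
Let $X$ be the infinite walk $(S_i)$ conditioned on $\inf_iS_i>-b$. We define $a_s(X)$ and $m_s(X)$ as above, with $\cD=(-b,\infty)$, $n=\infty$ and the ratio \eqref{e:ratio}.
\end{dfntn}

\subsection{Estimates which are uniform in the thickness}

\begin{prpstn}\label{p:kernel}
\begin{enumerate}
\item[(a)] For every $x$ and every interval $I$, both $\mu(\Phi\in I)$ and $\kappa(x,\{\Phi\in I\})$ are at most $C|I|$.
\item[(b)] If $\Phi(x)>s>0$ and $x_i\le s/2$ for all $i\le\min(n,|x|)$, then
$a_s(x)\le e^{-qn}+e^{-s^2/(8vn)}$.
\item[(c)] For $0<s\le\ell$, $\mu_s(a_s)\le Ce^{-s/C}$.
\item[(d)] There is $\omega>0$ such that the function $d=M\1_F/p$ satisfies $\mu(d^{1+\omega})\le C$.
\item[(e)] One can couple $X'\sim\mu_\ell$ with $X$ so that $\sup_{s\le\ell}|a_s(X')-a_s(X)|\le Ce^{-\ell/C}$ with probability tending to one as $\ell\to\infty$.
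\end{enumerate}
\end{prpstn}

\begin{proof}
(a) Under both laws the mean length is at most $1/Q+1/P$, and each collision point has a bounded density given the past.

(b) Here $|x|>n$. To exceed $s$, the proposal must either survive $n$ collisions or have $y_i-x_i>s/2$ for some $i\le n$. We apply the Gaussian maximal inequality to the second event.

(c) Take $n=\lfloor s/(4\theta)\rfloor$ in (b), and use $\PP(\max_{i\le n}S_i>s/2)\le Ce^{-s/C}$.

(d) By symmetry, $d$ is the density of $\mu_\ell M$ with respect to $\mu$. Hence $\mu(d^{1+\omega})\le\mu_\ell\kappa(d^\omega)$, and
\[
d(y)\le\sup_x\frac{\kappa(x,y)}{f(y)}\le\exp\sum_{i\le|y|}\Big(C+\frac{\eta_i^2}2\Big).
\]
Up to a factor $C$, we may replace $\mu_\ell$ by the law of $(S_i)$ stopped on leaving $\cD$. The sum is then dominated by a sum of a geometric number (parameter $Q$) of terms with $\eta_i\sim\mathcal N(\theta,1+v)$ and a geometric number (parameter $P$) of terms with $\eta_i\sim\mathcal N(0,1)$, all these variables being independent. It has a finite exponential moment of some order $\omega>0$.

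(e) Let $n=\lfloor \ell/(4\theta)\rfloor$, and consider the event that the first $n$ points lie in $(-b,\ell/2]$. For $X$, its probability tends to one. On this event, the first $n$ points of $X'$ and those of $X$ have bounded densities with respect to the law of $(S_i)_{i\le n}$. By \eqref{e:tilt}, the Markov property and $S_n/\ell\to1/4$, both densities tend to $1/g_0$ in probability. So we can make these points equal, and in $(-b,\ell/2]$, with probability tending to one. The two proposals and their ratios \eqref{e:ratio} can then be made equal, unless the proposal survives $n$ collisions or reaches $\ell$ within $n$ collisions. As in (b), this has probability at most $Ce^{-\ell/C}$.
\end{proof}

\subsection{Exact decay rate of the acceptance probability}

Define
\begin{gather}
h(\beta)=(1+\beta v)\big(2q+\log(1+\beta v)\big)-v\beta^2(1+\theta^2),\qquad h_*=\max_{0\le\beta\le1}h(\beta),\notag\\
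c=\frac{\sqrt{\theta^2+vh_*}-\theta}{v},\qquad\gamma=\frac\theta c .\label{e:gamma}
\end{gather}
Since $h_*\ge2q$, we have $c>0$.

\begin{prpstn}\label{p:rate}
Almost surely, $s^{-1}\log a_s(X)\to-c$ as $s\to\infty$.
\end{prpstn}

\begin{proof}
Almost surely, the averages of the increments $\xi_i$ of $X$ and of their squares tend to $\theta$ and $1+\theta^2$. We fix such an $X$. We sample $\eta_i\sim\mathcal N(\xi_i,v)$ for all $i\geq1$, and write $Y_m=\eta_1+\dots+\eta_m$. A Gaussian integration gives
\[
\log\E\,e^{\lambda\eta_i-\beta(\eta_i^2-\xi_i^2)/2}=\frac{2\lambda\xi_i+v\lambda^2+v\beta^2\xi_i^2}{2(1+\beta v)}-\frac12\log(1+\beta v).
\]
The averages of these numbers tend to
\[
\psi(\beta,\lambda)=q+\frac{2\theta\lambda+v\lambda^2-h(\beta)}{2(1+\beta v)} .
\]
From now on, $\beta$ is a maximizer of $h$. As $2\theta c+vc^2=h_*$, this $\beta$ minimizes $\psi(\cdot,c)$ on $[0,1]$, and $\psi(\beta,c)=q$.

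\emph{Upper bound.} Let $0<\lambda<c$. By \eqref{e:ratio}, a proposal of length $m$ is accepted with probability at most $Ce^{-\beta E_m}$. Therefore
\[
a_s(X)\le Ce^{-\lambda s}\sum_{m\ge1}\sum_{k\le m}e^{-qm}\,\E\,e^{\lambda Y_k-\beta E_m}.
\]
The logarithm of the last expectation is $k\psi(\beta,\lambda)+(m-k)\psi(\beta,0)+o(m)$, uniformly in $k\le m$. Since $\psi(\beta,0)<\psi(\beta,\lambda)<q$, the series converges.

\emph{Lower bound.} Let $\PP^*$ be obtained by tilting the law of each $\eta_i$ by $e^{c\eta_i-\beta\eta_i^2/2}$. Under $\PP^*$, the $\eta_i$ are independent Gaussian variables with means $(\xi_i+vc)/(1+\beta v)$ and variance $v/(1+\beta v)$. Hence $Y_m/m\to u=\partial_\lambda\psi(\beta,c)>0$ almost surely, and $E_m/m\to u'=-\partial_\beta\psi(\beta,c)$ in probability. By minimality, $u'=0$ if $0<\beta<1$, $u'\ge0$ if $\beta=1$, and $u'\le0$ if $\beta=0$. In all cases $(u')^+=\beta u'$. Moreover $\PP^*(\inf_iY_i>-b)>0$, because $\inf_i(Y_i-Y_1)$ is finite and independent of the Gaussian variable $Y_1$.

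Take $m=\lceil(1+\varepsilon)s/u\rceil$ and keep only the proposals of length $m$. We get
\[
a_s(X)\ge e^{-qm+m\psi(\beta,c)+o(m)}\,\E^*\big[e^{\beta E_m-E_m^+-cY_m};\ Y_m>s,\ \min_{i\le m}Y_i>-b\big]\ge e^{-cum+o(m)} .
\]
It remains to let $\varepsilon\to0$.
\end{proof}

\section{Behavior of the Estimators for Thick Shields}\label{s:results}

\subsection{Limit law of the corrected estimator}

By Proposition \ref{p:rate} and \eqref{e:Lambda}, the measure $m_s(X)\,d\Lambda(s)$ is almost surely finite.

\begin{dfntn}
Given $X$, let $R$ be the largest point of a Poisson process on $\mathbb R$ with intensity $m_s(X)\,d\Lambda(s)$, with $R=-\infty$ if there is no point. Set
\[
W_T=p(R)\exp\Big(-\int_R^\infty m_s(X)\,d\Lambda(s)\Big)\in(0,1].
\]
\end{dfntn}

One may think of $R$ as the level at which a trajectory that crosses the shield was created. Its copies then multiply like a Yule process, and $W_T/N$ is their mean contribution to $\hat p$. The next theorem is the main result of the paper.

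\begin{thrm}\label{t:main}
For every $A>0$ there is $\tau>0$ with the following property. Let $N\to\infty$, and let $\ell\ge1$ and $T$ depend on $N$, with $p\ge N^{-A}$ and $1\le T\le N^\tau$. Then, for every $\lambda>0$,
\[
\E\,e^{-\lambda\hat p/p}-\exp\Big(-\E\Big[\frac{\lambda Np}{Np+\lambda W_T}\Big]\Big)\longrightarrow0 .
\]
\end{thrm}

\begin{prpstn}\label{p:W}
As $T\to\infty$, $\log W_T/\log T\to-\gamma$ in probability.
\end{prpstn}

\begin{proof}
Let $s_T=c^{-1}\log T$ and $0<\varepsilon<1$. By Proposition \ref{p:rate} and \eqref{e:Lambda}, almost surely, the measure $m_s(X)\,d\Lambda(s)$ gives to $[(1+\varepsilon)s_T,\infty)$ a mass tending to zero, and to $[(1-\varepsilon)s_T,(1-\varepsilon/2)s_T]$ a mass tending to infinity. Thus $R/s_T\to1$ and $\Lambda(R)/\log T\to\theta/c$ in probability. The integral in the definition of $W_T$ is stochastically smaller than a standard exponential variable.
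\end{proof}

The continuity theorem for Laplace transforms now answers our question.

\begin{crllr}\label{c:main}
Assume the hypotheses of Theorem \ref{t:main}.
\begin{enumerate}
\item Let $T$ be fixed. Then $\hat p/p\to1$ in probability if and only if $Np\to\infty$. If $Np\to0$, then $\hat p/p\to0$ in probability. If $Np\to z\in(0,\infty)$, then $N\hat p$ converges to the infinitely divisible law with Laplace transform $\exp(-z\E[\lambda/(1+\lambda W_T)])$, which has mean $z$ and variance $2z\E W_T$.
\item Let $T\to\infty$ and fix $\varepsilon>0$. Then, in probability,
\[
\frac{\hat p}p\to1\quad\text{if }\ p\ge\frac1{NT^{\gamma-\varepsilon}},\qquad\qquad\frac{\hat p}p\to0\quad\text{if }\ p\le\frac1{NT^{\gamma+\varepsilon}} .
\]
\end{enumerate}
\end{crllr}

\subsection{Saturation of the uncorrected estimator}

\begin{thrm}\label{t:floor}
For fixed $\ell$ and $T$, as $N\to\infty$, $\check p$ converges in probability to
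\[
\exp\Big(-(1-p)-\int_{-\infty}^\ell\mu_s(m_s\1_{F^c})\,d\Lambda(s)\Big).
\]
This limit is at least $(2T)^{-C}$ for all $\ell$ and $T$.
\end{thrm}

If no copy were ever made, we would have $m_s=1$ and the formula would give $p$. With the HM kernel, the estimate stays above a floor however thick the shield is.

\subsection{Discussion of the results}

The small-probability experiment of \cite[Section 5.1.2]{BBL} has $P=0.45$, $Q=0.2$ and $v=0.01$. Formula \eqref{e:gamma} gives $\theta\approx1.093$, $c\approx0.205$ and $\gamma\approx5.33$. On the logarithmic scale, doubling $T$ is thus worth as much as multiplying $N$ by about $40$. As $v\to0$, $\gamma$ tends to $2\log(1-P)/\log(1-Q)$.

We can also compare costs. A run makes $NT\sum_jh_j$ proposals. The sum is at most $\log(1/\hat p)$, and by \eqref{e:clock} below it is at least a constant times $\log(1/p)$ with high probability. A consistent run in the range of Theorem \ref{t:main} therefore makes of the order of $NT\log(1/p)$ proposals.

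For fixed $T$, this number must be much larger than $p^{-1}\log(1/p)$. Simple Monte Carlo only needs a sample size much larger than $p^{-1}$, so it is eventually the cheaper method. On the other hand, take $A=2$, $\tau\le1/\gamma$ and $T=\lfloor N^\tau\rfloor$. Then consistency is achieved with of the order of
\[
p^{-(1+\tau)/(1+\tau(\gamma-\varepsilon))}\log(1/p)
\]
proposals. For small $\varepsilon$, this improves on simple Monte Carlo by a power of $p$ exactly when $\gamma>1$. These statements are asymptotic, and they do not contradict the gains measured in \cite{BBL} with $N=200$ and $T=300$.

\section{Proofs for Section \ref{s:results}}\label{s:proofs}

We use the levels
\[
\ell_0=-\log N,\qquad \ell_1=\min(\ell,\rho\log N),\qquad\text{and we put } p_1=p(\ell_1).
\]
Below $\ell_1$ the population obeys a law of large numbers, and above $\ell_1$ it is almost frozen. The constant $\rho>0$ is chosen small in terms of $(b,v,P,Q)$, and then $\tau\le\rho$ is chosen small in terms of $\rho$ and $A$. We write $N^{O(\rho)}$ for a quantity bounded by $N^{C\rho}$ for large $N$, with $C$ independent of $\rho$. Examples are $T$, $1/p_1$ and $\log N$. We assume $T\le N^{1/100}$ and $p_1\ge N^{-1/100}$. ``With high probability'' means with probability tending to one.

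Let $\mathcal F_j$ be generated by everything sampled before step $j$. The variables $L_j$, $h_j$ and $\pi_{j+1}=\prod_{i\le j}(1-h_i)$ are $\mathcal F_j$-measurable, and $\pi_0=1$. We have $\sum_jh_j\pi_j\le1$. Let $\hat p(s)=\prod_{L_j\le s}(1-h_j)$.

\subsection{A law of large numbers below $\ell_1$}

Let $\nu^j$ be the probability measure giving weight $\pi_j/N$ to each particle present before step $j$, and weight $\pi_i/N$ to each particle removed at a step $i<j$. Let $\nu_s$ be this measure once all the steps with $L_j\le s$ are done. Thus $\nu_s(\Phi>s)=\hat p(s)$.

\begin{prpstn}\label{p:lln}
For $N$ large, for every $t\in[\ell_0,\ell_1]$ and every measurable $\varphi$ with values in $[0,1]$, we have $|\nu_t(\varphi)-\mu(\varphi)|\le N^{-1/5}$ with probability at least $1-N^{-2}$.
\end{prpstn}

\begin{proof}
Let $\cL_s=\1_{\Phi>s}(K_s-I)$, so that $\mu\cL_s=0$. For $0\le g\le1$,
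\[
\nu^{j+1}(g)=\nu^j(g)+h_j\nu^j(\cL_{L_j}g)+\zeta_j(g).
\]
Given $\mathcal F_j$, the term $\zeta_j(g)$ is a sum of $k_j$ independent centered variables, each with range at most $\pi_{j+1}/N$. Also $\sum_jk_j(\pi_{j+1}/N)^2\le1/N$. Let $\delta=N^{-1/4}$. For a fixed function $g$ and $\mathcal F_j$-measurable functions $g^j$, all with values in $[0,1]$, Hoeffding's lemma \cite{Hoe} and the maximal inequality for supermartingales give
\begin{equation}\label{e:azuma}
\PP\Big(\sup_{i}\Big|\nu^0(g)-\mu(g)+\sum_{j<i}\zeta_j(g^j)\Big|>\delta\Big)\le2e^{-\sqrt N}.
\end{equation}

Cut $(\ell_0,t]$ into $n\le2N^{1/4}\log N$ cells $I_k=(t_{k-1},t_k]$ of length at most $\delta$. We apply \eqref{e:azuma} in two ways.
\begin{itemize}
\item For each $k$, we take $g=g^j=\1_{\Phi\in I_k}$.
\item For each $r\le n$, each $g_r\in\{\varphi,\1_{\Phi>t_r}\}$ and each $(b_1,\dots,b_r)\in\{0,\frac1N,\dots,1\}^r$, we define $g_{k-1}=(I+b_k\cL_{t_{k-1}})g_k$ for $k\le r$. These functions take values in $[0,1]$, and $\mu(g_0)=\mu(g_r)$. We take $g=g_0$, with $g^j=g_k$ if $L_j\in I_k$ for some $k\le r$, and $g^j=0$ otherwise.
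\end{itemize}
There are at most $3n(N+1)^n=e^{o(\sqrt N)}$ cases. Also $\PP(L_0\le\ell_0)\le Ne^{-(\log N)^2/2}$. So, with probability at least $1-N^{-2}$, none of the deviations in \eqref{e:azuma} occurs and $L_0>\ell_0$. We work on this event.

By Proposition \ref{p:kernel}(a), $\cL_s\1_{\Phi\in I_k}\le CT\delta$. The first family of bounds then gives $\nu^j(\Phi\in I_k)\le CT\delta$ for all $j$ and $k$. In particular $\sum_{L_j\in I_k}h_j\pi_j\le CT\delta$. So for $L_j\in I_k$, the total variation distance from $\nu^j$ to $\nu_{t_{k-1}}$ is at most $CT\delta$. By Proposition \ref{p:kernel}(a), so is the distance from $K_{L_j}(x,\cdot)$ to $K_{t_{k-1}}(x,\cdot)$. Hence
\begin{equation}\label{e:cell}
|\nu^j(\cL_{L_j}g)-\nu_{t_{k-1}}(\cL_{t_{k-1}}g)|\le CT\delta\qquad(L_j\in I_k,\ 0\le g\le1).
\end{equation}

Suppose, by induction, that $\hat p(t_{r-1})\ge p_1/2$. Then $\hat p(t_r)\ge p_1/3$. The numbers $b_k=\sum_{L_j\in I_k}h_j$, $k\le r$, are multiples of $1/N$. They satisfy $b_k\le CT\delta/p_1\le1$ and $\sum_k b_k\le\log(3/p_1)$. With the functions $g_k$ associated with these numbers, \eqref{e:cell} gives
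\[
\Big|\nu_{t_k}(g_k)-\nu_{t_{k-1}}(g_{k-1})-\sum_{L_j\in I_k}\zeta_j(g_k)\Big|\le CT\delta\,b_k .
\]
Summing over $k$, we get $|\nu_{t_r}(g_r)-\mu(g_r)|\le\delta+CT\delta\log(3/p_1)\le N^{-1/5}$. The choice $g_r=\1_{\Phi>t_r}$ continues the induction, and the choice $g_n=\varphi$ ends the proof.
\end{proof}

Let $B_s=\sum_{L_j\le s}h_j$, $B'_s=\sum_{L_j\le s}h_j/(1-h_j)$ and $\delta_1=N^{-1/6}$. Let $\cE$ be the event that $L_0>\ell_0$ and that, for all $s\le\ell_1$,
\begin{equation}\label{e:clock}
|B_s-\Lambda(s)|\le\delta_1,\qquad|B'_s-\Lambda(s)|\le\delta_1 .
\end{equation}
Then $\PP(\cE)\to1$. Indeed, apply Proposition \ref{p:lln} at levels whose values $p(t)$ are spaced by at most $N^{-1/5}$. By monotonicity, $\sup_{s\le\ell_1}|\hat p(s)-p(s)|\le2N^{-1/5}$ with high probability. Then $|\log(\hat p(s)/p(s))|$ and all the $h_j$ with $L_j\le\ell_1$ are at most $CN^{-1/5}/p_1$. We conclude from $B_s\le-\log\hat p(s)\le B'_s\le B_s/(1-\max_j h_j)$. These inequalities also show that $|\log(\hat p(s)/p(s))|\le\delta_1$ on $\cE$.

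We call step $j$ \emph{regular} if $L_0>\ell_0$, $L_j\le\ell_1$ and \eqref{e:clock} holds for all $s\le L_j$. This is an $\mathcal F_j$-measurable condition. It implies that $h_j\le2\delta_1$ and that the earlier steps are regular.

\subsection{First moments on rare sets}

Proposition \ref{p:lln} says nothing about sets as small as $F$. Let $Z_s$ be the counting measure of the population once the steps with $L_j\le s$ are done, and let $Z_j^-$ be that of the survivors at step $j$. Let $\Xi$ count all the particles created up to level $\ell_1$, including the initial ones.

\begin{prpstn}\label{p:moment}
For $N$ large and $s\le\ell_1$, we have $\E[\1_\cE Z_s]\le3N\mu/p(s)$ and $\E[\1_\cE\Xi]\le3N\mu/p_1$. Moreover, there is a kernel $\bar K$ with $\mu\bar K\le N^{O(\rho)}\mu$ such that $\1_{\Phi>s}H_s^k\le\bar K$ for all $s\in[\ell_0,\ell_1]$ and $0\le k\le T$.
\end{prpstn}

\begin{proof}
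For $s\in[t,t+w]$, Proposition \ref{p:kernel}(a) gives $H_s\le H_t+CwI$. Hence $\1_{\Phi>s}H_s^k$ is at most $\1_{\Phi>t}(H_t+CwI)^k$, and this kernel maps $\mu$ to at most $e^{CTw}\mu$. Now cut an arbitrary interval of length $w$ into $\max(1,\lceil Tw\rceil)$ equal pieces, and add the corresponding kernels. We obtain a kernel which dominates $\1_{\Phi>s}H_s^k$ on the whole interval, and which maps $\mu$ to at most $(1+CTw)\mu$. Taking the interval $[\ell_0,\ell_1]$ and summing over $k$ gives $\bar K$.

Number the children in order of creation. If the $n$-th child is created at a regular step $j$, then $L_j$ belongs to the deterministic interval $\{s\in[\ell_0,\ell_1]:|\Lambda(s)-n/N|\le\delta_1\}$. Let $w_n$ be its length. Each level lies in at most $2N\delta_1+1$ of these intervals, so $T\sum_nw_n=o(N)$. Let $\bar K_n$ be the dominating kernel for this interval and $k=T$.

Let $\Xi_n$ count the initial particles and those of the first $n$ children which are created at regular steps. At a regular step, the conditional law of the $n$-th child is at most $\Xi_{n-1}\bar K_n/(N(1-2\delta_1))$. By induction, for $n\le N(\Lambda(\ell_1)+\delta_1)$,
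\[
\E\,\Xi_n\le N\prod_{i\le n}\Big(1+\frac{1+CTw_i}{N(1-2\delta_1)}\Big)\mu\le2Ne^{n/N}\mu .
\]
On $\cE$, at most $N(\Lambda(s)+\delta_1)$ children are created up to level $s$.
\end{proof}

We shall also replace sums over steps by integrals. Let $u_r(x)$ be continuous in $r$. Let $\|u\|(x)$ be the supremum of $|u_r(x)|$ plus the total variation of $r\mapsto u_r(x)$, both over $r\in[\ell_0,\ell_1]$ with $r<\Phi(x)$. On $\cE$, for all $s\in[\ell_0,\ell_1]$,
\begin{equation}\label{e:exchange}
\Big|\sum_{L_j\le s}\frac{k_j}{N-k_j}Z_j^-(u_{L_j})-\int_{\ell_0}^sZ_r(u_r)\,d\Lambda(r)\Big|\le2\delta_1\,\Xi(\|u\|).
\end{equation}
Indeed, a particle $x$ contributes the integral of $u_r(x)$ against $d(B'-\Lambda)(r)$ over the interval of levels $r\le s$ at which it is a survivor. We integrate by parts and use \eqref{e:clock}.

\subsection{Proof of Theorem \ref{t:floor}}

For $N$ large, $\ell_1=\ell$. Say that a child has \emph{moved} if one of its $T$ proposals was accepted. By Proposition \ref{p:kernel}(a), such a child almost surely has a new value of $\Phi$. So on $\cE$ the number of steps is the number of initial particles in $F^c$, which is $N(1-p+o_\PP(1))$, plus the number of moved children in $F^c$.

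Over the regular steps, the second number differs from $\sum_jk_jZ_j^-(u_{L_j})/(N-k_j)$, where $u_r=J_r\1_{F^c}$, by a martingale of variance $O(N)$. Proposition \ref{p:kernel}(a) gives $\|u\|\le CT\log N$. By \eqref{e:exchange} and Proposition \ref{p:lln}, the sum divided by $N$ converges in probability to $\int_{-\infty}^\ell\mu_r(J_r\1_{F^c})\,d\Lambda(r)$. By symmetry, $\mu_r(J_r\1_{F^c})=\mu_r(m_r\1_{F^c})$. This gives the limit.

By Proposition \ref{p:kernel}(c) and \eqref{e:Lambda}, the integral is at most
\[
\Lambda(0)+\int_0^\infty\min(1,CTe^{-r/C})\,d\Lambda(r)\le C\log(2T).
\]
This gives the lower bound. \qed

\subsection{The crossing trajectories present at level $\ell_1$}

If $\ell\le\rho\log N$, then $\hat p/p\to1$ on $\cE$ and $Np\to\infty$, so Theorem \ref{t:main} holds. Passing to subsequences, we assume from now on that $\ell>\ell_1=\rho\log N$. We fix $\lambda>0$ and set
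\[
y=\frac\lambda{Np},\qquad\alpha=\E\Big[\frac\lambda{1+yW_T}\Big].
\]
We must show that $\E e^{-\lambda\hat p/p}=e^{-\alpha}+o(1)$. Multiplicative constants may now depend on $\lambda$ and $A$.

\begin{prpstn}\label{p:laplace}
We have $\E\big[(1+yp_1)^{-Z_{\ell_1}(F)};\cE\big]=e^{-\alpha}+o(1)$.
\end{prpstn}

\begin{proof}
The following functions come from the generating function of an inhomogeneous Yule process \cite{Ken}. For $s\in[\ell_0,\ell_1]$, set
\[
w_s=p(s)\exp\Big(-\int_s^{\ell_1}m_r\,d\Lambda(r)\Big),\qquad e_s=\1_F\frac{yw_s}{1+yw_s}.
\]
Then $e_s$ is nonincreasing in $s$, $0\le e_s\le y\1_F$, and $d\log(1-e_s)=(1-m_s)e_s\,d\Lambda(s)$.

\emph{A martingale.} Let $\bar e_j=Z_j^-(K_{L_j}e_{L_j})/(N-k_j)$ be the conditional mean of $e_{L_j}$ for a child of step $j$. Take the product of $(1-e_{\ell_0}(x))/(1-\mu(e_{\ell_0}))$ over the initial particles $x$. At each regular step $j$, multiply it by $(1-e_{L_j}(x))/(1-\bar e_j)$ for each child $x$. This defines a martingale with mean one. Particles in $F$ are never removed. So, as long as the steps are regular, the value of the martingale at level $s$ is $\exp(\Theta_s+Z_s(\log(1-e_s)))$, where
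\[
\Theta_s=-N\log(1-\mu(e_{\ell_0}))-\sum_{L_j\le s}k_j\log(1-\bar e_j)-\int_{\ell_0}^sZ_r((1-m_r)e_r)\,d\Lambda(r).
\]
We claim that $\1_\cE\sup_{s\in[\ell_0,\ell_1]}|\Theta_s-\alpha_s|\to0$ in probability, where
\[
\alpha_s=N\mu(e_{\ell_0})+\int_{\ell_0}^s\frac{N\mu(m_re_r)}{p(r)}\,d\Lambda(r).
\]
We prove this in three stages.

\emph{Removing the logarithms.} We have $N\mu(e_{\ell_0})\le\lambda$. On $\cE$, we have $\bar e_j\le2y\,\Xi(\bar K\1_F)/N$, and by Proposition \ref{p:moment} the mean of this bound on $\cE$ is at most $N^{-1+O(\rho)}$. So $\max_j\bar e_j\le N^{-2/3}$ with high probability. Since $\sum_jk_j\le N(\Lambda(\ell_1)+1)$, replacing each $-\log(1-t)$ by $t$ in $\Theta_s$ costs $o_\PP(1)$.

\emph{Replacing the sum by an integral.} We use \eqref{e:exchange} with $u_r=K_re_r$. For $r<r'$,
\[
K_re_r-K_{r'}e_{r'}=K_r(e_r-e_{r'})+\sum_{k<T}H_{r'}^k(H_r-H_{r'})H_r^{T-1-k}e_{r'} .
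\]
Along any partition, the kernels $|H_r-H_{r'}|$ add up to at most $I+M$. Therefore
\[
\|u\|\le2y\bar K\1_F+yT\bar K(I+M)\bar K\1_F .
\]
Proposition \ref{p:moment} gives $\E[\1_\cE\Xi(\|u\|)]\le N^{O(\rho)}$, so the error in \eqref{e:exchange} is $o_\PP(1)$. As $K_re_r=(1-m_r)e_r+J_re_r$, we have shown that, on $\cE$ and uniformly in $s$,
\[
\Theta_s=N\mu(e_{\ell_0})+\int_{\ell_0}^sZ_r(J_re_r)\,d\Lambda(r)+o_\PP(1).
\]

\emph{Averaging over the parents.} Let $\varphi_r=N\1_{\Phi>r}J_re_r$. Then $Z_r(J_re_r)=\nu_r(\varphi_r)/\hat p(r)$, and by symmetry $\mu(\varphi_r)=N\mu(m_re_r)\le\lambda$. A run which moves and ends in $F$ has accepted a proposal in $F$. Hence
\[
\varphi_r\le\lambda\1_{\Phi>r}\sum_{k<T}H_r^kd .
\]
By Proposition \ref{p:kernel}(d), the excess of $\varphi_r$ over $\lambda TN^{1/20}$ has $\mu$-integral at most $CTN^{-\omega/20}$. We apply Proposition \ref{p:moment} to this excess and Proposition \ref{p:lln} to the rest. This gives
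\[
\E\big[\1_\cE|\nu_r(\varphi_r)-\mu(\varphi_r)|\big]\le CT\big(N^{-3/20}+N^{-\omega/20}\big).
\]
Dividing by $\hat p(r)=p(r)(1+O(\delta_1))$ and integrating loses a factor $N^{O(\rho)}$. The claim follows if $\rho$ is small.

\emph{Identification of the exponent.} Let $X'\sim\mu_\ell$. Let $R'$ be the largest point of a Poisson process on $(\ell_0,\ell_1]$ with intensity $m_s(X')\,d\Lambda(s)$, or $\ell_0$ if there is none. Put $W'=w_{R'}(X')$. Since $\PP(R'\le s\mid X')=w_s(X')/p(s)$, $Npy=\lambda$ and $p(\ell_0)\to1$, we have
\[
\alpha_{\ell_1}=\E\Big[\frac\lambda{1+yW'}\Big]+o(1).
\]
Couple $X'$ with $X$ by Proposition \ref{p:kernel}(e). With high probability, the intensities defining $R'$ and $R$ differ on $(\ell_0,\ell_1]$ by at most $CTe^{-\ell_1/C}\Lambda(\ell_1)$ in total variation. By Proposition \ref{p:rate}, the second intensity has mass at most $\Lambda(\ell_0)+Te^{-c\ell_1/2}$ outside this interval, with high probability. Both bounds tend to zero if $\tau$ is small. The Poisson processes can thus be made equal with high probability, and then $W'/W_T\to1$ in probability. Hence $\alpha_{\ell_1}=\alpha+o(1)$.

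\emph{Conclusion.} The variable $\Theta_{L_j}$ is $\mathcal F_j$-measurable. So we may stop the martingale just before the first step $j$ with $\Theta_{L_j}>\lambda+1$. It is then bounded by $e^{\lambda+1}$ and has mean one. By the claim, with high probability its final value is $e^{\alpha+o_\PP(1)}(1+yp_1)^{-Z_{\ell_1}(F)}$. Bounded convergence ends the proof.
\end{proof}

\subsection{The levels above $\ell_1$ and the proof of Theorem \ref{t:main}}

We work on $\cE$. Let $j_1$ be the first index with $L_j>\ell_1$, and note that $\cE\in\mathcal F_{j_1}$. Let $j_2$ be the first index $j\ge j_1$ such that $L_j>\ell$ or $\pi_{j+1}<N^{-A-1}$. Below, sums run over $j_1\le j<j_2$. We have $\sum_jh_j\le U:=(A+1)\log N$, so the number of terms is bounded. If $L_{j_2}>\ell$, then $\hat p=\nu^{j_2}(F)$. Otherwise both numbers are at most $N^{-A-1}$. In both cases,
\begin{equation}\label{e:end}
|\hat p-\nu^{j_2}(F)|\le p/N .
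\end{equation}

\emph{Clean particles.} Let $n=\lfloor\rho^2\log N/(8(A+5))\rfloor$. Let $\cV$ be the set of trajectories which exceed $\ell_1/2$ within their first $n$ collisions, and let $G=\{\Phi>\ell_1\}\setminus\cV$. The Gaussian maximal inequality gives $\mu(\cV)\le N^{-A-5}$. By Proposition \ref{p:kernel}(b), $\varepsilon=\sup_Ga_{\ell_1}$ is bounded by a negative power of $N$ which does not depend on $\tau$. We choose $\tau$ so that $T\varepsilon\log N\to0$.

The kernel $\bar J=(I+\1_GM\1_G)^T-I$ is symmetric with respect to $\mu$, and its mass is at most $2T\varepsilon$. Hence $\mu\bar J\le2T\varepsilon\mu$.

A particle present at level $\ell_1$ is called \emph{clean} if it lies in $G$. A later child is clean if its parent is clean and its HM run stays in $G$. Let $\Gamma_j$ give weight $\pi_j/N$ to each clean particle present before step $j$. At a level $s>\ell_1$, the runs which move and stay in $G$ define a kernel $J'_s\le\bar J$, and
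\begin{equation}\label{e:clean}
\E[\Gamma_{j+1}\mid\mathcal F_j]=\Gamma_j\1_{\Phi>L_j}\big((1-h_jm_{L_j})I+h_jJ'_{L_j}\big)\le\Gamma_j(I+h_j\bar J).
\end{equation}

For a bounded $\varphi\ge0$, let $\chi_t=\int_0^te^{r\bar J}\varphi\,dr$. For $0\le h\le t$ we have $(I+h\bar J)\chi_{t-h}+h\varphi\le\chi_t$. With $U_i=U-\sum_{j_1\le j<i}h_j$, the process $\Gamma_i(\chi_{U_i})+\sum_{j_1\le j<i}h_j\Gamma_j(\varphi)$ is therefore a supermartingale for $j_1\le i\le j_2$. By Proposition \ref{p:moment},
\begin{equation}\label{e:occupation}
\E\Big[\1_\cE\sum_jh_j\Gamma_j(\varphi)\Big]\le4\mu(\chi_U)\le C\mu(\varphi)\log N .
\end{equation}

\emph{All the particles are clean.} By Proposition \ref{p:moment}, with high probability no particle lies in $\cV$ at level $\ell_1$. A run started from $x\in G$ leaves $G$ with probability at most $\varphi(x)$, where $\varphi=T(I+\bar J)M\1_\cV$. We have $\mu(\varphi)\le2TN^{-A-5}$. The conditional mean number of unclean children of clean parents at step $j$ is at most
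\[
k_j\Gamma_j(\varphi)/\pi_{j+1}\le N^{A+2}h_j\Gamma_j(\varphi).
\]
By \eqref{e:occupation}, with high probability there is no such child. Then
\begin{equation}\label{e:identify}
\Gamma_{j_2}(F)=\nu^{j_2}(F),\qquad\lambda\Gamma_{j_1}(F)/p=y\,\hat p(\ell_1)Z_{\ell_1}(F).
\end{equation}

\emph{Evolution of the weight of $F$.} By \eqref{e:clean}, the drift of $\Gamma_j(F)$ at step $j$ is at most $h_j\Gamma_j(\bar J\1_F+T\varepsilon\1_F)$ in absolute value. By \eqref{e:occupation}, the sum of these bounds has mean on $\cE$ at most $CT\varepsilon p\log N=o(p)$. The conditional variance at step $j$ is at most $(\pi_{j+1}/N)h_j\Gamma_j((I+\bar J)\1_F)$. By \eqref{e:occupation} again, the martingale part has second moment on $\cE$ at most $Cp_1p\,N^{-1}\log N$. Passing to subsequences, we distinguish two cases.

\emph{Case $Np\ge\sqrt{p_1}$.} The second moment above is $o(p^2)$, so $\Gamma_{j_2}(F)=\Gamma_{j_1}(F)+o_\PP(p)$. Also $yp_1\to0$. By \eqref{e:end} and \eqref{e:identify},
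\[
\lambda\hat p/p=(1+o(1))\,Z_{\ell_1}(F)\log(1+yp_1)+o_\PP(1).
\]
The theorem follows from Proposition \ref{p:laplace}.

\emph{Case $Np<\sqrt{p_1}$.} Then $y\ge N^{\theta\rho/2}/C$. By Proposition \ref{p:W}, the family $(T^{-\gamma-1}/W_T)_{T\ge1}$ is tight. Choosing $\tau<\theta\rho/(2(\gamma+1))$, we get $yW_T\to\infty$ in probability, so $\alpha\to0$. Proposition \ref{p:laplace} then gives $Z_{\ell_1}(F)\log(1+yp_1)\to0$ in probability. As $Z_{\ell_1}(F)$ is an integer, $yp_1Z_{\ell_1}(F)\to0$ in probability as well. So $\Gamma_{j_1}(F)=o_\PP(p)$.

By the drift bound, $\E[\Gamma_{j_2}(F)\mid\mathcal F_{j_1}]=o_\PP(p)$. Since $\Gamma_{j_2}(F)\ge0$, it is itself $o_\PP(p)$. By \eqref{e:end} and \eqref{e:identify}, $\hat p/p\to0$ in probability. Both terms in Theorem \ref{t:main} therefore tend to one. \qed

\section*{Conclusion}

With the perturbation method of \cite{BBL}, a penetrating trajectory stops moving at a depth close to $c^{-1}\log T$. Beyond this depth, the algorithm essentially selects among trajectories that already exist. This gives a floor to the original estimator, and the resolution $1/(NT^{\gamma+o(1)})$ to the corrected one.

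The results are limited to the one-dimensional model, to fixed perturbation parameters, and to the range $T\le N^\tau$, $p\ge N^{-A}$, where $\tau$ has not been made explicit. Three questions remain open. The first is the resolution when $T$ is large compared with $N$. The second concerns the two-dimensional model of \cite{BBL}, where exponential flights make the set $\cV$ much less rare. The third is what is gained by letting $Q$ and $v$ decrease with the level, as suggested in \cite{BBL}; by \eqref{e:gamma}, $\gamma\to\infty$ when both tend to zero.

\end{document}
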